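# HOW MANY HETEROGENEOUS SUB-POPULATIONS CAN BE AGGREGATED? A CUBE-ROOT LAW UNDER POPULATION-SPECIFIC DESIGNS

Claude

*Autonomous unpublished manuscript*

In the varying coefficient model of Lu, Cheng and Liu (2016), $s$ sub-populations of size $n$ share an intercept function and have separate slope functions. We determine how large $s$ can be before the unknown slopes slow down inference on the intercept. Each sub-population may have its own unknown covariate law, subject to boundedness and non-degeneracy conditions. All functions lie in a Sobolev ball of integer order $m\ge2$, and $n\ge8$. The intercept can be tested at the oracle rate if and only if $s\lesssim n^{2m-1/2}$. Past this point the minimax $L^2$ separation rate is $(sn^{m+1/2})^{-1/3}$, up to an arbitrarily small power of $s/n^{2m-1/2}$, so the exponent of $s$ does not depend on the smoothness. The upper bound uses a multiscale test that learns from the covariates which directions the slopes can confound. For estimation at an interior point, the corresponding threshold is $s\asymp n^{2m-1}$.

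**1. Introduction.** Combining many small datasets is attractive when they have a component in common. Each new dataset also brings its own nuisance parameters, and their cost may eventually offset the gain. Lu, Cheng and Liu (2016) study this question in the model

$$Y=g_0(X)+Z\beta_{0j}(X)+\epsilon,\qquad j=1,\ldots,s,\tag{1.1}$$

with $n$ observations from each sub-population and $N=ns$ in total. They prove two results about the common function $g_0$. The first is an *oracle rule*: an averaged kernel ridge estimator of $g_0(x_0)$ behaves as if all the $\beta_{0j}$ were known. The second concerns the *homogeneity test* of $H_0:g_0=g_0^*$, which reaches the separation rate $N^{-2m/(4m+1)}$ of Ingster (1993) in a Sobolev space of order $m$.

Both results restrict $s$. The oracle rule is verified for ranges within $s=o(N^{1/2})$, and the test for $s\asymp n^d$ with $d<(4m^2-7m+1)/(8m^2+2m)$. Both also assume that all sub-populations have the same covariate law, with $Z$ centered and independent of $X$.

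We ask how far these conditions can be relaxed by any procedure. If $Z$ is known to be centered given $X$, then $Z\beta_{0j}(X)$ can be treated as noise, and the oracle rates need no restriction on $s$ (Remark 4.3). Data from different sources seldom come with that guarantee. We therefore let the law of $(X,Z)$ be unknown and depend on $j$. Under Assumption 2.1 below, for $m\ge2$ and $n\ge8$, we prove the following.

(a) **Homogeneity testing.** The oracle rate is attainable if and only if $s\lesssim n^{2m-1/2}$. For larger $s$, the minimax rate is $(sn^{m+1/2})^{-1/3}$.

(b) **Oracle rule.** The oracle rate for estimating $g_0(x_0)$ is attainable if and only if $s\lesssim n^{2m-1}$. For larger $s$, the minimax rate is $(sn^{m+1/2})^{-(2m-1)/(6m-1)}$.

(c) **Analytic functions.** For fixed $n$, both rates are $s^{-1/3+o(1)}$ even in the Gaussian reproducing kernel Hilbert space.

The thresholds are exact up to constants. The rates beyond them are determined up to an arbitrarily small power of the ratio of $s$ to the threshold. The lower bounds already hold for Gaussian noise and covariate laws in an arbitrarily small fixed neighborhood of a design allowed by Lu et al. Our results concern rates, uniformly over a ball, and we do not derive limiting distributions.

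Sharp limits on $s$ were previously obtained for particular algorithms. For homogeneous data on a regular grid, Shang and Cheng (2017) show that a Wald test based on averaged splines is optimal exactly when $s\lesssim N^{(4m-1)/(4m+1)}$; see also Zhang, Duchi and Wainwright (2015) and Liu, Shang and Cheng (2018). That limit disappears if the data are pooled. The threshold in (a) has the same value, but it applies to every test with access to all the data.

Model (1.1) is an incidental parameter problem in the sense of Neyman and Scott (1948). Graham and Powell (2012) obtain slower than parametric rates in short random coefficient panels by using nearly singular designs, and our close pairs of observations play a similar role. For a single population, the effect of the design on minimax rates is studied by Robins et al. (2009), Kennedy et al. (2024) and Hou and Li (2026).

Two of our tools come from recent work on variance estimation. Correcting a close pair by local polynomial interpolation is due to Aronow and Lopatto (2026) and Dobriban et al. (2026). Our lower bound follows the plan of Aronow and Lopatto: write truncated interpolants as sums of products, absorb the resulting signed corrections into a common prior on the design, and reweight by total mass. We give a self-contained version for (1.1).

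Corrected pairs at a single distance give only the exponent $2m/(6m+1)$ in (a). Reaching $1/3$ requires a new argument. The bias caused by the slopes lies in an ellipsoid that can be estimated from the covariates alone. Most directions can be tested with abundant, loosely matched pairs, and only the few long axes of the ellipsoid need scarce, closely matched ones.

Section 2 gives the assumptions and criteria. Section 3 constructs the local contrasts and treats the oracle rule. Section 4 treats homogeneity testing, and Section 5 gives examples. Proofs are in the appendices.

**Notations:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$ unless another Hilbert space is indicated. For operators, $\|\cdot\|$ is the operator norm. $P_U$ is the orthogonal projection onto $U$, and $|I|$ is the Lebesgue measure of $I$. Positive constants $c,C$ may change from line to line but do not depend on $n$ or $s$. The symbols $\lesssim$ and $\asymp$ hide such constants.

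**2. Background.** This section fixes the function class and the two minimax quantities.

2.1. *Sobolev Space.* Fix an integer $m\ge2$. For an interval $I\subseteq[0,1]$, let $\mathcal H(I)$ be the Sobolev space with norm $\|f\|_{\mathcal H(I)}^2=\int_I\{f^2+(f^{(m)})^2\}$. Let $\mathbb B$ be the unit ball of $\mathcal H([0,1])$. Its members are uniformly bounded. If $p$ is the Taylor polynomial of $f$ of degree $m-1$ at a point of $I$, then

$$\sup_I|(f-p)^{(a)}|\le|I|^{m-a-1/2}\|f\|_{\mathcal H(I)},\qquad a=0,1.\tag{2.1}$$

Let $V_D$ be the space of piecewise polynomials of degree less than $m$ on $D$ equal intervals. By (2.1), $\|f-P_{V_D}f\|\le D^{-m}$ for $f\in\mathbb B$.

2.2. *Model Assumptions.* Throughout, $n\ge8$, $s\ge1$, and $c_0>1$ is a fixed constant.

**Assumption 2.1.** The functions $g_0,\beta_{01},\ldots,\beta_{0s}$ belong to $\mathbb B$. The observations are independent, and identically distributed within each sub-population. The noise satisfies $\mathbb E(\epsilon|X,Z)=0$ and $\mathbb E(\epsilon^2|X,Z)\le1$. In sub-population $j$, the pair $(X,Z)$ has an unknown law $Q_j$ under which $X$ has a density on $[0,1]$ with values in $[1/c_0,c_0]$, and

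$$|Z|\le c_0,\qquad \mathrm{Var}(Z|X)\ge1/c_0.$$

Let $Q_0$ be the law under which $X$ is uniform and $Z$ is an independent fair sign. This design satisfies the assumptions of Lu et al.

Fix $\alpha\in(0,1/2)$ and $x_0\in(0,1)$. After subtracting $g_0^*(X)$ from the responses, the null hypothesis is $g_0=0$. The minimax separation rate $\eta^*$ is the infimum of those $\eta$ for which some test satisfies

$$\sup_{g_0=0}\mathbb P(\text{reject})+\sup_{\|g_0\|\ge\eta}\mathbb P(\text{accept})\le\alpha.$$

The minimax pointwise error $\zeta^*$ is the infimum of those $\zeta$ for which some estimator satisfies

$$\sup\mathbb P\big(|\widehat g(x_0)-g_0(x_0)|>\zeta\big)\le\alpha.$$

All suprema are over models satisfying Assumption 2.1. Constants may depend on $m,c_0,\alpha,x_0$, and on $\varepsilon$ when it appears.

**3. Estimation by Local Contrasts.** We first remove most of the slope within each sub-population, and then combine what remains.

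3.1. *Local Contrasts.* Take four disjoint *batches* of $n'=\lfloor n/4\rfloor$ observations from every sub-population. Partition $[0,1]$ into *cells* of length

$$H=1/(\lceil2c_0\rceil n).$$

Put $k=m$ if $n'\ge m+2$, and $k=0$ otherwise.

Fix a batch from sub-population $j$ and a scale $\theta\in(0,1]$. A cell $I$ is *usable* if it contains exactly $k+2$ observations of the batch and these, listed in their original order as $(x_l,z_l,y_l)$, satisfy two conditions:

- $|x_1-x_2|\le\theta H$;
- for $1\le l\le k$, the point $x_{l+2}$ lies in part number $2l$ of the $2m$ equal parts of $I$, and $|z_{l+2}|\ge(2c_0)^{-1/2}$.

Let $p_3,\ldots,p_{k+2}$ be the Lagrange polynomials for the nodes $x_3,\ldots,x_{k+2}$. Set

$$\gamma_1=z_2,\qquad\gamma_2=-z_1,\qquad\gamma_l=-z_1z_2\{p_l(x_1)-p_l(x_2)\}/z_l\quad(l\ge3),$$

and define

$$W_{jI}=\sum_l\gamma_ly_l,\qquad A_{jI}(v)=\sum_l\gamma_lv(x_l),\qquad B_{jI}(v)=\sum_l\gamma_lz_lv(x_l).$$

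All three are zero if $I$ is not usable. Given the covariates, $W_{jI}$ has mean $A_{jI}(g_0)+B_{jI}(\beta_{0j})$. The slope term carries a factor $\theta$, while only a fraction of order $\theta$ of the cells is usable.

3.2. *Oracle Rule.* To estimate $g_0(x_0)$, we fit a polynomial $v$ by minimizing $\sum\{W_{jI}-A_{jI}(v)\}^2$ over the contrasts near $x_0$. The window and the scale are specified in Appendix B.1.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, $m\ge2$ and $n\ge8$. Put $\widetilde\kappa=s/n^{2m-1}$.*

*(i) If $\widetilde\kappa\le1$, then $\zeta^*\asymp N^{-(2m-1)/(4m)}$.*

*(ii) If $\widetilde\kappa\ge1$, then for every $\varepsilon>0$,*

$$c\,\widetilde\kappa^{-\varepsilon}(sn^{m+1/2})^{-\frac{2m-1}{6m-1}}\le\zeta^*\le C(sn^{m+1/2})^{-\frac{2m-1}{6m-1}}.$$

The rate in (i) is the oracle rate over $\mathbb B$, and it equals $n^{1/2-m}\widetilde\kappa^{-(2m-1)/(4m)}$. The rate in (ii) equals $n^{1/2-m}\widetilde\kappa^{-(2m-1)/(6m-1)}$. Hence no estimator matches the oracle when $\widetilde\kappa\to\infty$.

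**4. Homogeneity Testing.** This section contains the main result and the test behind its upper bound.

4.1. *Minimax Separation Rate.*

**Theorem 4.1.** *Suppose Assumption 2.1 holds, $m\ge2$ and $n\ge8$. Put $\kappa=s/n^{2m-1/2}$.*

*(i) If $\kappa\le1$, then $\eta^*\asymp N^{-2m/(4m+1)}$.*

*(ii) If $\kappa\ge1$, then for every $\varepsilon>0$,*

$$c\,\kappa^{-\varepsilon}(sn^{m+1/2})^{-1/3}\le\eta^*\le C\kappa^{\varepsilon}(sn^{m+1/2})^{-1/3}.$$

*For any fixed $\rho\in(0,1/2)$, the lower bounds here and in Theorem 3.1 remain true, with constants depending on $\rho$, if the noise is standard normal and $1-\rho\le dQ_j/dQ_0\le(1-\rho)^{-1}$ for all $j$.*

The oracle rate equals $n^{-m}\kappa^{-2m/(4m+1)}$, and the rate in (ii) equals $n^{-m}\kappa^{-1/3}$. Since $2m/(4m+1)>1/3$, the oracle rate is attainable exactly when $\kappa$ is bounded.

4.2. *A Multiscale Test.* Let $V=V_D$, and let $a_{jI}\in V$ satisfy $\langle a_{jI},v\rangle=A_{jI}(v)$ for $v\in V$. Using one batch from each sub-population, form

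$$T=\frac H{s\theta}\sum_{j,I}W_{jI}a_{jI},\qquad \widehat G=\frac H{s\theta}\sum_{j,I}a_{jI}\otimes a_{jI},\qquad \widehat R_{jI}f=\frac H\theta B_{jI}(f)\,a_{jI}.$$

Here $\widehat R_{jI}$ maps $\mathcal H(I)$ to $V$. Put $G=\mathbb E\widehat G$, $R_{jI}=\mathbb E\widehat R_{jI}$, $g_V=P_Vg_0$, and

$$\Delta=\frac1s\sum_{j,I}R_{jI}\beta_{0j},\qquad\Sigma=\frac1s\sum_{j,I}R_{jI}R_{jI}^*.$$

**Lemma 4.2.** *There is a constant $\theta_*>0$ such that, for all $\theta\le\theta_*$ and all $D$:*

*(a) the eigenvalues of $G$ lie in $[c,C]$, and $\|\mathrm{Cov}(T)\|\le C/(N\theta)$;*

*(b) $\|\mathbb ET-Gg_V-\Delta\|\le C\|g_0-g_V\|$;*

*(c) $\langle\Delta,v\rangle^2\le\langle v,\Sigma v\rangle$ for $v\in V$, and*

$$\|\Sigma\|\le C\theta^2H^{2m},\qquad\mathrm{tr}\,\Sigma\le C\theta^2H^{2m-1}.$$

Part (c) explains the cube root. Suppose the target separation is $b=\vartheta H^m$. At scale $\theta$, the bias $\Delta$ is at most $b$ outside a subspace of dimension about $n(\theta/\vartheta)^2$. A quadratic statistic in that dimension fluctuates by about $\sqrt n/(N\vartheta)$, whatever $\theta$ is. Equating this with $b^2$ gives $\vartheta\asymp\kappa^{-1/3}$.

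For large $\kappa$, fix $\varepsilon\in(0,1/3)$ and set

$$\vartheta=\kappa^{-1/3+\varepsilon},\quad b=\vartheta H^m,\quad K=\lceil\vartheta^{-1/m}\rceil,\quad D=K/H,\quad L=\lceil1/\varepsilon\rceil.\tag{4.1}$$

We use the decreasing scales $\theta_l=\vartheta K^{(L-l)/(2L)}$ for $0\le l\le L$. A subscript $l$ indicates that scale $\theta_l$ is used.

**Step 1.** (Confounded directions) Compute $\widehat G_l$ and $\widehat R_{jI}$ from the first batches, and the copies $\widehat R'_{jI}$ from the second. Let $\widehat\Sigma_l$ be the symmetric part of $s^{-1}\sum_{j,I}\widehat R_{jI}(\widehat R'_{jI})^*$. For $1\le l<L$, let $E_l$ be spanned by its eigenvectors with eigenvalues above $2b^2$. Put $E_L=\{0\}$, and let $P_l$ be the projection onto $E_l^\perp$.

**Step 2.** (Allocation to scales) Put $S_0=V$ and, for $1\le l\le L$,

$$S_l=\{v\in V:\widehat G_lv\in E_l\},\qquad U_l=P_l\widehat G_lS_{l-1}.$$

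The space $S_l$ contains the signals that scale $l$ cannot tell apart from bias. They are passed on to the next scale.

**Step 3.** (Testing) Compute $T_l$ and $T_l'$ from the third and fourth batches. Reject if

$$\max_{1\le l\le L}\Lambda_l>2C_1^2b^2,\qquad\Lambda_l=\langle P_{U_l}T_l,P_{U_l}T_l'\rangle,$$

where $C_1$ is the constant in (B.3). The responses enter only in this step.

**Remark 4.3.** If $\mathbb E(Z|X)=0$ in every sub-population, then $Y-g_0(X)$ is centered given $X$ and has bounded conditional variance. One can then replace the contrasts by single observations, with $W=Y$, $A(v)=v(X)$, normalization $1/N$ and no slope bias. The arguments of Appendices B.1 and B.2 give the two oracle rates for every $s$. The same applies to an oracle that subtracts $Z\beta_{0j}(X)$.

**5. Examples.** We illustrate the results for the three kernel families considered by Lu et al.

5.1. *Smoothing Spline Regression.* For cubic splines, $m=2$, their homogeneity test is stated to be optimal for $s\asymp n^d$ with $d<1/12$. Theorem 4.1 permits $d\le7/2$ with population-specific designs, and shows that no test is oracle-optimal in that setting for $d>7/2$. The pointwise threshold is $d=3$. Beyond the thresholds, the two rates are $(sn^{5/2})^{-1/3}$ and $(sn^{5/2})^{-3/11}$, up to the stated factors.

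5.2. *Gaussian and Polynomial Kernel Regression.* With exponentially decaying eigenvalues or finite rank, one might expect nearly parametric rates. For small sub-populations this can fail.

**Corollary 5.1.** *Fix $n\ge8$. In Assumption 2.1, replace $\mathbb B$ by the unit ball of the reproducing kernel Hilbert space on $[0,1]$ with kernel $\exp\{-(x-t)^2/2\}$, or with kernel $(1+xt)^q$ for a fixed integer $q\ge n-1$. Then, as $s\to\infty$,*

$$\eta^*=s^{-1/3+o(1)},\qquad\zeta^*=s^{-1/3+o(1)}.$$

## APPENDIX A: PROPERTIES OF LOCAL CONTRASTS

We drop the subscripts $j,I$ when they are fixed. Write $A=A'+A''$, where $A'$ contains the terms $l=1,2$.

**Lemma A.1.** *Let $J\subseteq I$ be an interval with $|J|\ge\theta H$. Let $\mathcal E_J$ be the event that $I$ is usable and $x_1,x_2\in J$. For bounded measurable $v$:*

*(a) $|\gamma_l|\le C\theta$ for $l\ge3$, and $\|B\|\le C\theta H^{m-1/2}$ as a functional on $\mathcal H(I)$;*

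*(b) $\mathbb P(\mathcal E_J)\le C\theta|J|/H$ and $\mathbb E[A'(v)^2\mathbf 1_{\mathcal E_J}]\asymp(\theta/H)\int_Jv^2$;*

*(c) $\mathbb EA(v)^2\asymp(\theta/H)\int_Iv^2$ for $\theta$ below a constant $\theta_*$;*

*(d) if each $F_I$ is a function of the batch's observations in $I$ that vanishes unless $I$ is usable, then $\mathrm{Var}(\sum_IF_I)\le C\sum_I\mathbb EF_I^2$.*

PROOF. (a) The interpolation nodes are $H/(2m)$-separated, so $|p_l'|\le C/H$ on $I$. This bounds $\gamma_l$. If $k=m$, then $B$ annihilates polynomials of degree less than $m$, and we apply (2.1) to the Taylor remainder. If $k=0$, then $H\asymp1$ and $B(f)=z_1z_2\{f(x_1)-f(x_2)\}$. The embedding $\sup_I|f'|\le C\|f\|_{\mathcal H(I)}$ then suffices.

(b) For a nonnegative function $F$ of the covariates in $I$,

$$\mathbb E[F\mathbf 1_{\rm usable}]=\binom{n'}{k+2}\{1-Q_j(X\in I)\}^{n'-k-2}\int_{\rm usable}F\,dQ_j^{k+2}.\tag{A.1}$$

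The prefactor is of order $H^{-k-2}$, because $Q_j(X\in I)\le1/(2n)$. Assumption 2.1 gives $\mathbb P\{|Z|\ge(2c_0)^{-1/2}\mid X\}\ge1/(2c_0^3)$, so each interpolation node contributes a factor of order $H$.

For $x_1\in J$, the admissible $x_2\in J$ form a set of length between $\theta H$ and $2\theta H$. Under the product law, the second moment of $z_2v(x_1)-z_1v(x_2)$ given $x_1,x_2$ is of order $v(x_1)^2+v(x_2)^2$. The lower bound here uses $\mathrm{Var}(Z|X)\ge1/c_0$. Both claims follow from (A.1).

(c) By (a) and (A.1), $\mathbb EA''(v)^2\le C\theta^2(\theta/H)\int_Iv^2$. Combine this with (b) for $J=I$.

(d) Replacing observation $i$ by an independent copy, with covariate $X_i'$, changes at most two terms. The Efron–Stein inequality and exchangeability bound the variance by

$$4\sum_I\sum_i\mathbb E\big[F_I^2(\mathbf 1\{X_i\in I\}+\mathbf 1\{X_i'\in I\})\big]\le4(k+3)\sum_I\mathbb EF_I^2.\qquad\square$$

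**A.1. Proof of Lemma 4.2.** The bounds on $G$ follow from Lemma A.1(c). Given the covariates, $W$ has bounded second moment. Hence Lemma A.1(c) and (d) give $\mathrm{Var}\langle T,v\rangle\le CH\|v\|^2/(s\theta)$, which proves (a).

For (b), apply the Cauchy–Schwarz inequality and Lemma A.1(c) to

$$\langle\mathbb ET-Gg_V-\Delta,v\rangle=\frac H{s\theta}\sum_{j,I}\mathbb E[A_{jI}(g_0-g_V)A_{jI}(v)].$$

The first claim of (c) follows from Cauchy–Schwarz and $\sum_I\|\beta_{0j}\|_{\mathcal H(I)}^2\le1$. Next, for $f\in\mathcal H(I)$,

$$\langle R_{jI}f,v\rangle^2=(H/\theta)^2\{\mathbb E[A(v)B(f)]\}^2\le C(H/\theta)\,\mathbb EB(f)^2\int_Iv^2.$$

Lemma A.1(a) and (b) give $\mathbb E\|B\|^2\le C\theta^3H^{2m-1}$. Maximizing over unit $f$ yields $\|R_{jI}^*v\|^2\le C\theta^2H^{2m}\int_Iv^2$, which bounds $\|\Sigma\|$. Maximizing instead over unit $v$, and summing over an orthonormal basis of $f$, yields $\mathrm{tr}(R_{jI}R_{jI}^*)\le C\theta^2H^{2m}$. There are $1/H$ cells. □

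## APPENDIX B: PROOFS OF THE UPPER BOUNDS

**B.1. Upper Bounds in Theorem 3.1.** Let $c_*>0$ be a small constant. Choose a scale and an interval $J\ni x_0$ of length $h$ as follows.

- If $\widetilde\kappa\le1$, let $J$ be a union of cells with $h\asymp N^{-1/(2m)}$, and take $\theta=c_*$.
- If $\widetilde\kappa>1$, let $J$ lie in one cell with $h=H\widetilde\kappa^{-2/(6m-1)}$, and take $\theta=c_*(h/H)^{m-1/2}$.

In both cases $h\ge\theta H$ and $M:=N\theta h\asymp h^{1-2m}$. The claimed rate is of order $h^{m-1/2}$. Retain the contrasts of the first batches for which $x_1,x_2\in J$.

Give the polynomials of degree less than $m$ the norm $|v|_J^2=h^{-1}\int_Jv^2$. For a retained contrast,

$$|A'(v)|\le C|v|_J,\qquad|A''(v)|\le C\theta\max(1,H/h)^{m-1}|v|_J\le Cc_*|v|_J.$$

By Lemma A.1(b), the expected number of retained contrasts is at most $CM$. For small $c_*$, the same lemma gives $\mathbb E\sum A(v)^2\ge cM|v|_J^2$.

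By Lemma A.1(d), this number and each entry of the $m\times m$ Gram matrix have variance at most $CM$. Thus, with probability at least $1-C/M$, at most $CM$ contrasts are retained and the Gram matrix has smallest eigenvalue at least $cM$.

Let $v_0$ be the Taylor polynomial of $g_0$ at $x_0$. By (2.1) and Lemma A.1(a), every retained contrast satisfies

$$|A(g_0-v_0)+B(\beta_{0j})|\le C(h^{m-1/2}+\theta H^{m-1/2})\le Ch^{m-1/2}.$$

Given the covariates, the noise terms of distinct contrasts are independent and centered, with bounded variances. The normal equations and Chebyshev's inequality give

$$|\widehat v-v_0|_J\le C(h^{m-1/2}+M^{-1/2})\le Ch^{m-1/2}$$

with probability at least $1-\alpha$, once $M$ exceeds a constant. This bounds $|\widehat v(x_0)-g_0(x_0)|$. If $M$ is below that constant, then $h\asymp1$ and the estimator zero suffices. □

**B.2. Upper Bound in Theorem 4.1 for Bounded $\kappa$.** Let $T,T'$ be independent copies and let $U\subseteq V$ be fixed. Put $\Lambda=\langle P_UT,P_UT'\rangle$ and $q=\|P_U\mathbb ET\|$. By Lemma 4.2(a), $\Lambda$ has mean $q^2$ and variance at most $C\dim U/(N\theta)^2+Cq^2/(N\theta)$. Hence, for $b>0$ and $M\ge1$,

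$$b^2N\theta\ge M\sqrt{1+\dim U}\quad\Longrightarrow\quad\mathbb P\{|\Lambda-q^2|>(b^2+q^2)/2\}\le C/M.\tag{B.1}$$

Suppose $\kappa\le\kappa_0$, where $\kappa_0$ is any constant. Take $\theta=\theta_*$, $D=\lceil N^{2/(4m+1)}\rceil$, $U=V_D$ and $b=C'D^{-m}$. Here $H\lesssim1/D$ and $ND^{-2m}\asymp\sqrt D$. For large $C'$, therefore, $\|\Delta\|\le b$ and the probability in (B.1) is at most $\alpha/2$.

Reject when $\Lambda>2b^2$. Outside the event in (B.1), a true null is accepted. Also, acceptance implies $q^2\le5b^2$, and then $\|g_0\|\le Cb$ by Lemma 4.2. Thus $\eta^*\lesssim N^{-2m/(4m+1)}$, which gives the required upper bounds for $\kappa\le\kappa_0$. □

**B.3. Upper Bound in Theorem 4.1 for Large $\kappa$.** We use the parameters (4.1). All limits are as $\kappa\to\infty$, uniformly in $n$ and in the model. Since $m\ge2$, we have $K\le2\vartheta^{-1/2}$. In particular, every $\theta_l$ is eventually below $\theta_*$.

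*Estimating the operators.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $M_j$ be independent centered $d\times d$ matrices with $\|M_j\|\le R$. If $\|\sum\mathbb EM_jM_j^*\|$ and $\|\sum\mathbb EM_j^*M_j\|$ are at most $\sigma^2$, then

$$\mathbb P\Big(\Big\|\sum_jM_j\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\sigma^2+2Rt/3}\Big).$$

Our operators are block diagonal, with one block of dimension $mK$ per cell, and $\|a_{jI}\|^2\le CK/H$. In a block of $s\widehat G$, each summand has norm and second moment at most $CK/\theta$.

In a block of $s\widehat\Sigma$, before symmetrization, the summands are $(H/\theta)^2\langle B,B'\rangle\,a\otimes a'$, where primes denote the second batch. Their norms are at most $CKH^{2m}$. By Lemma A.1 and independence of the batches, both second moments have norm at most

$$CH^{4m+2}\,\mathbb E\|a'\|^2\,\|\mathbb E\,a\otimes a\|\le C\theta^2KH^{4m}.$$

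Centering at most doubles the norms and does not increase the second moments. Put

$$\varrho^2=\frac{K^2\log(n\kappa)}{s\vartheta^2}\le\frac{4\log(n\kappa)}{\kappa^{3\varepsilon}n^{2m-1/2}}\longrightarrow0.$$

Recall that $\vartheta\le\theta_l\le\vartheta\sqrt K$. A union bound over cells and scales shows that, with probability tending to one,

$$\|\widehat G_l-G_l\|\le C\varrho,\qquad\|\widehat\Sigma_l-\Sigma_l\|\le C\varrho b^2\le b^2\qquad(1\le l\le L).\tag{B.2}$$

Condition on the first two batches and assume (B.2). Then $\widehat G_l$ and its inverse have bounded norms.

*Bias and dimension.* For $l<L$, every unit vector $v\perp E_l$ satisfies $\langle v,\Sigma_lv\rangle\le3b^2$. For $l=L$, we have $\|\Sigma_L\|\le Cb^2$. By Lemma 4.2(c), there is a constant $C_1\ge2$ such that

$$\|P_l\Delta_l\|\le C_1b\qquad(1\le l\le L).\tag{B.3}$$

Weyl's inequality gives $\dim E_l\le\mathrm{tr}\,\Sigma_l/b^2$. Hence $\dim S_l\le C(\theta_l/\vartheta)^2/H$. This also holds for $l=0$, since $\dim V=mK/H$. As $\dim U_l\le\dim S_{l-1}$,

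$$\frac{b^2N\theta_l}{\sqrt{1+\dim U_l}}\ge c\,\vartheta^3NH^{2m+1/2}\frac{\theta_l}{\theta_{l-1}}\ge c\,\kappa^{3\varepsilon}K^{-1/(2L)}\longrightarrow\infty.$$

Put $q_l=\|P_{U_l}\mathbb ET_l\|$. By (B.1), with probability tending to one, $|\Lambda_l-q_l^2|\le(b^2+q_l^2)/2$ for all $l$. We work on this event.

*The null.* If $g_0=0$, then $\mathbb ET_l=\Delta_l$. Since $U_l\subseteq E_l^\perp$, (B.3) gives $q_l\le C_1b$, and the test accepts.

*The alternative.* Suppose the test accepts. Then $q_l\le Cb$ for all $l$. Since $\|g_0-g_V\|\le(H/K)^m\le b$, Lemma 4.2(b), (B.2) and (B.3) give

$$\|P_{U_l}\widehat G_lg_V\|\le C(b+\varrho\|g_V\|).$$

Let $d_l$ be the distance from $g_V$ to $S_l$, and let $v$ be the point of $S_{l-1}$ nearest to $g_V$. The vector $P_l\widehat G_lv$ lies in $U_l$, so

$$\|P_l\widehat G_lv\|=\|P_{U_l}\widehat G_lv\|\le C(d_{l-1}+b+\varrho\|g_V\|).$$

Moreover, $v-\widehat G_l^{-1}P_l\widehat G_lv\in S_l$. Therefore

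$$d_l\le C(d_{l-1}+b+\varrho\|g_V\|).$$

Now $d_0=0$, $S_L=\{0\}$, and $L$ is fixed. Iteration gives $\|g_V\|\le C(b+\varrho\|g_V\|)$, and hence $\|g_0\|\le Cb$ for large $\kappa$. The test thus has vanishing errors at separation $Cn^{-m}\kappa^{-1/3+\varepsilon}$. □

## APPENDIX C: PROOFS OF THE LOWER BOUNDS

If the slope could be chosen after seeing the covariates, it could cancel $g_0$ by interpolation, except where points nearly coincide. We imitate such a choice by drawing the slope and the covariate law jointly, before sampling.

In this appendix the noise is standard normal. Take $\rho<\min(1/2,1-1/c_0)$, so that every law $Q$ with $1-\rho\le dQ/dQ_0\le(1-\rho)^{-1}$ satisfies Assumption 2.1. The letters $H,D,b,k,\theta$ are defined afresh. We write $d_{\rm H}^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. This is at most the $\chi^2$ divergence and is subadditive over products, and $d_{\rm H}$ bounds the total variation distance.

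**C.1. The Least Favorable Priors.** Fix $\delta\in(0,1)$ and an integer $r\ge3/\delta$. Let $\theta=2^{-\ell}$ for an integer $\ell\ge1$. Let $H\in(0,1]$ and $\tau>0$ satisfy

$$\tau\le\theta^\delta,\qquad4n\tau^2\le1,\qquad\text{and either }nH\le\theta^\delta\text{ or }n\le r.\tag{C.1}$$

Let $I_1,\ldots,I_D\subseteq[0,1]$ be disjoint intervals of length $H$, each parametrized affinely by $t\in[0,1]$. Let $\psi,w:[0,1]\to[-1,1]$ be measurable. For $\omega\in\{-1,0,1\}^D$, define $g_\omega=\omega_db\,w(t)\psi(t)$ on $I_d$, and $g_\omega=0$ elsewhere. Here and below,

$$b=c_1\tau\theta^{1+\delta},\qquad\mathcal I=NH\,|\{w\ne0\}|\,\tau^2\theta^3.$$

**Proposition C.1.** *There are constants $c_1\in(0,1)$ and $C$, depending only on $\delta,r,\rho$, and priors $\Pi_\omega$ on pairs $(Q,\beta)$ with the following properties.*

*Under each prior, $1-\rho\le dQ/dQ_0\le(1-\rho)^{-1}$. The slope equals $\tau\psi(t)p_d(t)$ on $I_d$ and zero elsewhere. Each $p_d$ is a polynomial of degree less than $\min(r,n)$ whose coefficients have absolute sum at most one.*

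*Let $\mathbb P_\omega$ be the law of the data when $g_0=g_\omega$ and the $(Q_j,\beta_{0j})$ are drawn independently from $\Pi_\omega$. Then*

$$d_{\rm H}^2(\mathbb P_0,\mathbb P_1)\le C\mathcal I\quad\text{if }D=1,\tag{C.2}$$

$$d_{\rm H}^2\Big(\mathbb P_0,\;2^{-D}\sum_{\omega\in\{\pm1\}^D}\mathbb P_\omega\Big)\le CD(\mathcal I^2+n\tau^2\mathcal I).\tag{C.3}$$

PROOF. **Step 1.** (An algebra of weights) A *configuration* is a list $u=(u_1,\ldots,u_k)$ of $|u|=k\le n$ points $u_i=(t_i,z_i)\in[0,1]\times\{\pm1\}$. Call it *small* if $k\le r$, and *inactive* if $w(t_i)=0$ for all $i$.

Let $\mathcal M$ consist of the absolutely summable real weights $\mu(f)$, indexed by measurable functions $f:[0,1]\times\{\pm1\}\to[0,1]$. Put

$$\|\mu\|=\sum_f|\mu(f)|,\qquad\widehat\mu(u)=\sum_f\mu(f)\prod_if(u_i).$$

Write $[f]$ for the unit weight at $f$. The product $[f]*[f']=[ff']$ makes $\mathcal M$ a commutative Banach algebra with unit $[1]$, and $\widehat{\mu*\nu}=\widehat\mu\,\widehat\nu$.

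Let $1\le k\le r$ and $|f_1|,\ldots,|f_k|\le1$. There is $\mu\in\mathcal M$ with $\|\mu\|\le C$ such that, for small $u$,

$$\widehat\mu(u)=\mathbf 1\{|u|=k\}\sum_\pi\prod_{i=1}^kf_i(u_{\pi(i)}),\tag{C.4}$$

where $\pi$ runs over permutations. Indeed, the right side is the coefficient of $y_1\cdots y_k$ in $\prod_i\{y_0+\sum_ly_lf_l(u_i)\}$. A coefficient of a polynomial of degree at most $r$ is a fixed linear combination of its values at finitely many points near $(1/2,0,\ldots,0)$. At such points, $y_0+\sum_ly_lf_l$ takes values in $[0,1]$.

**Step 2.** (Truncated interpolation) Choose a smooth $\varphi\ge0$, supported in $1/2\le|y|\le2$, with $\sum_{a\ge0}\varphi(2^ay)=1$ for $0<|y|\le1$. For small $u$, define

$$\chi_i(u)=\sum_{(a_l)_{l\ne i}:\ \sum a_l\le\ell}\ \prod_{l\ne i}\varphi\big(2^{a_l}(t_i-t_l)\big),$$

$$q_u(t)=\sum_iz_iw(t_i)\chi_i(u)\prod_{l\ne i}\frac{t-t_l}{t_i-t_l}.$$

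The $a_l$ are nonnegative integers, and a term with $\chi_i=0$ is read as zero. Then $0\le\chi_i\le1$ and $q_u(t_i)=z_iw(t_i)\chi_i(u)$. The polynomial $q_u$ has degree less than $p:=\min(r,n)$. Summing the omitted dyadic terms gives, for every $t_i$,

$$\int(1-\chi_i)\prod_{l\ne i}dt_l\le C\sum_{a>\ell}(a+1)^r2^{-a}\le C\theta^{1-\delta}.\tag{C.5}$$

The Fourier coefficients of $\varphi(2^ay)/y$ on $[-\pi,\pi]$ are the values of a fixed Schwartz function on $2^{-a}\mathbb Z$. Their absolute sum is therefore at most $C2^a$. Expand every such factor of $q_u$ into sines and cosines of the separate variables.

For each $k$, this writes every coefficient of $q_u$ as a series of functions of the form (C.4), with total weight at most $C(\ell+1)^r2^\ell\le C\theta^{-1-\delta}$. Hence there is $\mu\in\mathcal M^p$, with components of norm at most $Cc_1$, such that

$$\widehat\mu(u)\text{ is the coefficient vector of }(b/\tau)q_u\text{ for all small }u.\tag{C.6}$$

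We may also assume that $\widehat\mu(u)=0$ for every inactive $u$, small or not. To arrange this, subtract from $\mu$ its image under the map that resets $f$ to one on $\{w\ne0\}$. The transform of that image at $u$ is $\widehat\mu(u^\circ)$, where $u^\circ$ keeps only the points with $w(t_i)=0$. This vanishes for small $u$ and equals $\widehat\mu(u)$ for inactive $u$.

**Step 3.** (Positive weights) Let $\Xi=\{a/r^2:a=-r,\ldots,r\}^p$, with cardinality $n_\Xi$ and tensor Lagrange basis $(\mathsf L_\xi)_{\xi\in\Xi}$. Define

$$\pi_\xi(v)=n_\Xi^{-1}\Big\{\sum_{\xi'\in\Xi}\mathsf L_\xi(\xi'+v)-1\Big\}.$$

These polynomials have no constant term. For every polynomial $F$ of degree at most $r$,

$$\sum_\xi\{n_\Xi^{-1}+\pi_\xi(v)\}F(\xi)=n_\Xi^{-1}\sum_\xi F(\xi+v).\tag{C.7}$$

In particular, $\sum_\xi\pi_\xi(v)=0$ and $\sum_\xi\xi\,\pi_\xi(v)=v$.

For a scalar $\omega\in\{-1,0,1\}$, evaluate $\sigma_{\xi,\omega}=\pi_\xi(-\omega\mu)$ in the algebra $\mathcal M$. Put $\bar\sigma=n_\Xi\sum_{\xi,\omega}|\sigma_{\xi,\omega}|$, so that $\|\bar\sigma\|\le Cc_1$.

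Choose distinct $y_0,\ldots,y_r\in[0,\rho]$ and numbers $\lambda_a$ with $\sum_a\lambda_aF(y_a)=F(1)$ for all univariate polynomials $F$ of degree at most $r$. Define linear maps on $\mathcal M$ by

$$\mathcal T[f]=\sum_a\lambda_a[1-y_a+y_af],\qquad\mathcal T_+[f]=\sum_a|\lambda_a|\,[1-y_a+y_af].$$

Their outputs are supported on functions with values in $[1-\rho,1]$. For small $u$, we have $\widehat{\mathcal T\nu}(u)=\widehat\nu(u)$. For any $u$, expanding the product shows that $\widehat{\mathcal T\nu}(u)$ is a linear combination of the values of $\widehat\nu$ on sub-configurations of $u$.

Fix $c_1$ so small that the positive operator $\mathcal S\nu=\mathcal T_+(\nu*\bar\sigma)$ has norm at most $1/2$. Set

$$\nu=\sum_{a\ge0}\mathcal S^a[1],\qquad\nu_{\xi,\omega}=n_\Xi^{-1}\nu+\mathcal T(\nu*\sigma_{\xi,\omega}).$$

Then $\nu_{\xi,\omega}\ge n_\Xi^{-1}(\nu-\mathcal S\nu)\ge0$ and $\sum_\xi\nu_{\xi,\omega}=\nu$. Consequently

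$$\mathsf P_\omega(\xi|u)=\widehat\nu_{\xi,\omega}(u)/\widehat\nu(u)$$

is a probability distribution on $\Xi$. By construction it has three properties.

- (P1) It is uniform if $\omega=0$ or if $u$ is inactive.
- (P2) Its mean is linear in $\omega$, for every $u$.
- (P3) For small $u$, its moments up to order $r$ are those of the uniform law shifted by $-\omega\widehat\mu(u)$. This follows from (C.7).

**Step 4.** (The priors) Given $f_1,\ldots,f_D$, let $F(x,z)=f_d(t,z)$ on $I_d$, and $F=1$ elsewhere. Draw $(f_d,\xi_d)_{d\le D}$ with probability proportional to

$$\Big(\int F\,dQ_0\Big)^n\prod_d\nu_{\xi_d,\omega_d}(f_d).$$

Let $dQ/dQ_0=F/\int F\,dQ_0$, and let $p_d$ have coefficient vector $\xi_d$. This defines $\Pi_\omega$, which has the required support. The normalizing constant and the marginal law of $Q$ do not depend on $\omega$.

Now draw $n$ covariate pairs from $Q$, and let $u^d$ be the configuration in $I_d$. The factor $(\int F\,dQ_0)^n$ cancels. The joint density of the covariates and $(\xi_d)$ is thus proportional to $\prod_d\widehat\nu_{\xi_d,\omega_d}(u^d)$. Hence the law of the covariates does not depend on $\omega$. Given the covariates, the $\xi_d$ are independent with laws $\mathsf P_{\omega_d}(\cdot|u^d)$.

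**Step 5.** (One interval of one sub-population) Condition on the configuration $u$, of size $k$. The vector $(z_iY_i)$ is the sum of a standard normal vector and the independent vector

$$M_\omega=\Big(\psi(t_i)\{\omega bz_iw(t_i)+\tau p_\xi(t_i)\}\Big)_{i\le k},\qquad\xi\sim\mathsf P_\omega(\cdot|u),$$

where $p_\xi$ has coefficient vector $\xi$. We have $|M_\omega|^2\le4k\tau^2\le1$ and $\mathbb EM_0=0$.

Let $\mathcal L_\omega$ be the likelihood ratio against $\omega=0$, and let $\|\cdot\|_0$ be the $L^2$ norm under $\omega=0$. By Jensen's inequality, the density under $\omega=0$ is at least $e^{-1/2}$ times the standard normal density. The usual moment expansion for Gaussian mixtures (as in Cai and Low, 2011) then gives, for real $a_\omega$ and independent copies $M'_\omega$,

$$\Big\|\sum_\omega a_\omega\mathcal L_\omega\Big\|_0^2\le e^{1/2}\sum_{\omega,\omega'}a_\omega a_{\omega'}\mathbb Ee^{\langle M_\omega,M'_{\omega'}\rangle}=e^{1/2}\sum_{q\ge0}\frac1{q!}\Big|\sum_\omega a_\omega\mathbb EM_\omega^{\otimes q}\Big|^2.\tag{C.8}$$

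For small $u$, put $v_i=bz_iw(t_i)\psi(t_i)(1-\chi_i)$. Define

$$\iota(u)=\begin{cases}0,&u\text{ inactive},\\|v|^2+\tau^{2r},&u\text{ small and not inactive},\\k\tau^2,&\text{otherwise}.\end{cases}$$

We claim that

$$\|\mathcal L_{\pm1}-1\|_0^2\le C\iota,\qquad\|\mathcal L_1+\mathcal L_{-1}-2\|_0^2\le Cn\tau^2\iota.\tag{C.9}$$

In the first case, the three laws coincide by (P1).

In the second case, (P3) and (C.6) show that $M_\omega$ and $M_0+\omega v$ have the same moments up to order $r$. The first and second differences in $\omega$ of these moments are $O(|v|)$ and $O(|v|^2)$, where $|v|\le C\tau$. The orders above $r$ contribute $O(\tau^{2r+2})$ to (C.8).

In the third case, the orders $q\ge1$ contribute $O(k\tau^2)$. For the second difference, the term $q=1$ vanishes by (P2), and the rest contribute $O(k^2\tau^4)$. This proves (C.9).

We also have

$$\iota\le Cn\tau^2,\qquad\mathbb E\iota\le C\mathcal I/s.\tag{C.10}$$

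The first bound is immediate. For the second, condition on $Q$, under which the $X_i$ are independent with density at most two. Use

$$\iota\le\sum_{i:\,w(t_i)\ne0}\big\{b^2(1-\chi_i)\mathbf 1_{k\le r}+\tau^{2r}+k\tau^2\mathbf 1_{k>r}\big\}.$$

The expected number of summands is at most $2nH|\{w\ne0\}|$. Given the observation that indexes a summand, we bound its three terms as follows.

- By (C.5) and $nH\le r$, the first has mean at most $Cb^2\theta^{1-\delta}\le C\tau^2\theta^3$.
- The second is at most $\tau^2\theta^{\delta(2r-2)}\le\tau^2\theta^3$.
- The third vanishes if $n\le r$. Otherwise, $k\mathbf 1_{k>r}\le(r+1)\binom{k-1}r$ shows that its mean is at most $C\tau^2(nH)^r\le C\tau^2\theta^3$.

This proves (C.10).

**Step 6.** (The entire sample) The covariate law is the same under all $\omega$, so $d_{\rm H}^2$ is the mean of its conditional version. For $D=1$, subadditivity over $j$, (C.9) and (C.10) give (C.2).

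For (C.3), condition on all covariates. The responses in different intervals are independent under both laws. Fix one interval, and put $\mathcal A=\sum_j\iota_j$. Let $\Gamma_\omega=(\mathcal L_{j,\omega}-1)_{j\le s}$, viewed in the direct sum of the corresponding $L^2$ spaces. For independent fair signs $\omega,\omega'$, the divergence in this interval satisfies

$$1+\chi^2=\mathbb E\prod_j\big(1+\langle\mathcal L_{j,\omega}-1,\mathcal L_{j,\omega'}-1\rangle_0\big)\le\mathbb E\exp\langle\Gamma_\omega,\Gamma_{\omega'}\rangle.$$

The inequality is valid because each factor equals $\langle\mathcal L_{j,\omega},\mathcal L_{j,\omega'}\rangle_0\ge0$. If $\mathcal A\le1$, a second order expansion and (C.9) give

$$\chi^2\le\|\mathbb E\Gamma_\omega\|^2+C\mathcal A^2\le C(n\tau^2\mathcal A+\mathcal A^2).$$

If $\mathcal A>1$, use $d_{\rm H}^2\le2\le2\mathcal A^2$. Finally, independence across $j$ and (C.10) give $\mathbb E\mathcal A\le C\mathcal I$ and $\mathbb E\mathcal A^2\le C(\mathcal I^2+n\tau^2\mathcal I)$. Summing over the intervals proves (C.3). □

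**C.2. Lower Bounds in Theorems 3.1 and 4.1.** Let $\psi$ be smooth and supported in $(0,1)$, with $|\psi|\le1$ and $\psi(1/2)=1$. It suffices to make the relevant total variation distance smaller than $1-2\alpha$.

*Oracle bounds.* These are the classical constructions. Take $\beta_{0j}=0$ and $Q_j=Q_0$. For testing, partition $[0,1]$ into $D=\lceil N^{2/(4m+1)}\rceil$ equal intervals. Place a copy of $\psi$ on each, with height $b=cD^{-m}$ and independent fair signs $\omega_d$. These functions lie in $\mathbb B$ for small $c$, and

$$1+\chi^2=\mathbb E\Big(\int e^{g_\omega g_{\omega'}}\Big)^N\le\exp\{N^2b^4/(2D)+Nb^4\}\le e^{2c^4}.$$

For estimation, compare zero with one bump at $x_0$, of width of order $h=N^{-1/(2m)}$ and height $ch^{m-1/2}$. The Kullback–Leibler divergence is $O(c^2)$. Taking $c$ small proves the lower bounds in both parts (i).

For both parts (ii), choose $\delta$ with $(m+1)\delta\le\varepsilon$, and $r=\lceil3/\delta\rceil$. Below, $c_2$ and $c_3$ are sufficiently small constants.

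*Theorem 4.1(ii).* Let $\theta$ be the largest power of $1/2$ with $\kappa\theta^3\le c_3$. Take

$$w=1,\qquad D=\lceil n\theta^{-\delta}\rceil,\qquad H=1/D,\qquad\tau=c_2H^m.$$

Then (C.1) holds, and all intercepts and slopes in Proposition C.1 belong to $\mathbb B$. Since $H\le1/n$, we have $\mathcal I\le\kappa\theta^3H^{1/2}$ and $Dn\tau^2\le1$. The right side of (C.3) is therefore at most $Cc_3$. For $\omega\in\{\pm1\}^D$,

$$\|g_\omega\|=b\|\psi\|\ge cn^{-m}\theta^{1+(m+1)\delta}\ge cn^{-m}\kappa^{-1/3-\varepsilon}.$$

This is the claimed lower bound on $\eta^*$.

*Theorem 3.1(ii).* Let $\theta$ be the largest power of $1/2$ with $\widetilde\kappa\theta^{(6m-1)/(2m-1)}\le c_3$. Use one interval centered at $x_0$, of length $H=\min(x_0,1-x_0)\theta^\delta/n$. Take

$$\tau=c_2H^{m-1/2},\qquad a=\theta^{2/(2m-1)},\qquad w(t)=\psi\big(\tfrac12+(t-\tfrac12)/a\big).$$

Again (C.1) holds and the slopes lie in $\mathbb B$. The Sobolev norm of $g_1$ is at most $Cb(aH)^{1/2-m}\le Cc_2$, so $g_1\in\mathbb B$. Moreover,

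$$\mathcal I\le NH^{2m}a\theta^3\le c_3.$$

By (C.2),

$$\zeta^*\ge g_1(x_0)/2=b/2\ge cn^{1/2-m}\widetilde\kappa^{-\frac{2m-1}{6m-1}-\varepsilon}.\qquad\square$$

**C.3. Proof of Corollary 5.1.** Here constants may depend on the fixed $n$. Both kernels are smooth, so their unit balls lie in a multiple of $\mathbb B$ for every $m$. Divide the responses by that multiple and apply Theorems 3.1 and 4.1. Taking $m$ large and $\varepsilon$ small gives the upper bounds.

For the lower bounds, apply Proposition C.1 with $D=H=1$, $w=1$, $r\ge\max(n,3/\delta)$ and $\tau=c_2\theta^\delta$. For the polynomial kernel take $\psi=1$. For the Gaussian kernel take $\psi(t)=e^{-t^2/2}$. The expansion

$$e^{-(x-t)^2/2}=\sum_{a\ge0}\frac{x^ae^{-x^2/2}\,t^ae^{-t^2/2}}{a!}$$

shows that $t^a\psi(t)$ has norm at most $\sqrt{a!}$. In either case, all functions lie in the unit ball for small $c_2$.

Choose $\theta\asymp s^{-1/3}$ so that $\mathcal I\le N\theta^3\le c_3$. By (C.2), both $\eta^*$ and $\zeta^*$ are at least $cb\asymp s^{-(1+2\delta)/3}$. Since $\delta$ is arbitrary, the corollary follows. □

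## REFERENCES

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* **80** 2105–2152.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* **2**.

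Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52** 793–816.

Liu, M., Shang, Z. and Cheng, G. (2018). How many machines can we use in parallel computing for kernel ridge regression? arXiv:1805.09948.

Lu, J., Cheng, G. and Liu, H. (2016). Nonparametric heterogeneity testing for massive data. arXiv:1601.06212.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

Shang, Z. and Cheng, G. (2017). Computational limits of a distributed algorithm for smoothing spline. *J. Mach. Learn. Res.* **18**. arXiv:1512.09226.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

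Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.* **16** 3299–3340.
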